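# Quasiconformality and the Uniform Linear Convergence Rate of a Matrix-Free Projection Method for Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear rates for derivative-free projection methods are usually derived from Lipschitz continuity and an error bound. We ask which mappings actually have such a rate. Let $F$ be a continuous monotone mapping on $R^n$, $n\ge2$, whose range lies in no hyperplane. We study the PRP projection method of Sun and Liu, with its bounds on the initial steplength replaced by an expansion rule. The method solves $F(x)=b$ with one Q-linear factor for all starting points and all $b$ in the range if and only if $F$ is a quasiconformal homeomorphism. In that case it needs $O(\log(1/\varepsilon))$ function evaluations, under any closed convex constraint containing the solution, although Lipschitz continuity and the error bound may both fail. Quasiconformality is also necessary for a uniform Q-linear factor of any hyperplane projection method whose directions satisfy a uniform angle condition, whatever its line search. A local version holds at isolated solutions.

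## 1. Introduction

Given a continuous monotone mapping $F:R^n\to R^n$, a vector $b$, and a closed convex set $C$, we are concerned with the constrained equations
$$F(x)=b,\qquad x\in C.\tag{1}$$

Many matrix-free methods for (1) rest on the hyperplane projection technique of Solodov and Svaiter [2], which Wang et al. [3] extended to convex constraints. Zhang and Zhou [4] combined the technique with spectral gradient directions, and Cheng [5] combined it with PRP directions. Sun and Liu [1] used the three-term direction of [6], a relaxation factor, and a line search different from those of [4, 5]. They proved that the distance to the solution set decreases Q-linearly under local Lipschitz continuity and a local error bound. Later rate results use conditions of the same kind; see, for example, [7, 8].

These conditions fix a scale for $F$. The acceptance test of [1], however, is unchanged when the variables or the function values are rescaled. This suggests a question: *for exactly which monotone mappings does this line search give a linear rate?* We require the same Q-linear factor for all right-hand sides, so that the answer is a property of $F$.

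The answer is the condition that, for some constant $H$,
$$\|w-x\|\le\|z-x\|\quad\Longrightarrow\quad\|F(w)-F(x)\|\le H\|F(z)-F(x)\|.\tag{2}$$
This is the weak quasisymmetry of Tukia and Väisälä [9]. For homeomorphisms of $R^n$, $n\ge2$, it is equivalent to quasiconformality [10, Chapter 11]. We prove the following.

- For nonconstant $F$, condition (2) gives a global Q-linear factor, independent of $n$, $b$ and $C$, once the initial steplength is allowed to grow (Theorem 9).
- Suppose that $n\ge2$ and the range of $F$ lies in no hyperplane. If any hyperplane projection method with a uniform angle condition has a uniform Q-linear factor on the unconstrained problems, then $F$ is a homeomorphism satisfying (2) (Theorem 15). Thus no other direction rule of this type, and no other line search, enlarges the class.
- For such $F$, the bounded initial steplengths of [1] give a uniform factor exactly when (2) and a uniform error bound hold. Lipschitz continuity is not needed (Corollary 16).

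The closest earlier work is in geometric function theory. A mapping is called $\delta$-monotone, $\delta>0$, if
$$\langle F(x)-F(z),x-z\rangle\ge\delta\|F(x)-F(z)\|\,\|x-z\|\quad\text{for all }x,z.\tag{3}$$
Kovalev [11] proved that nonconstant $\delta$-monotone mappings are quasisymmetric in dimension at least two, and Kovalev and Maldonado [12] characterized the quasiconformal gradients of convex functions. The idea that an angle condition can force quasisymmetry comes from these papers. Condition (3) is not necessary for (2), as a rotation through a right angle shows. Our Assumption 11 is weaker than (3), and it is both necessary and sufficient.

In optimization, Luke et al. [13] showed that linear convergence forces metric subregularity of the fixed-point residual of an iteration, which is a condition on the iteration mapping. Roulet and d'Aspremont [14] obtained linear rates in convex minimization when the exponents of smoothness and growth agree. We know of no earlier characterization in terms of $F$ for the methods considered here.

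Section 2 states the method and proves its global convergence. The rate is obtained in Section 3 and its converse in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Algorithm and Convergence Analysis

The mapping $F$ is always continuous and satisfies
$$\langle F(x)-F(z),x-z\rangle\ge0\quad\text{for all }x,z\in R^n.\tag{4}$$
Such a mapping is maximal monotone. Hence each set $S_b=F^{-1}(b)$ is closed and convex, and the range of $F$ contains the interior of its own convex hull [15, Chapter 12, in particular Theorem 12.41]. Whenever the algorithm is run, we assume that $C^*=C\cap S_b$ is nonempty. We write $B(x,a)$ for a closed ball and $P_C$ for the projection onto $C$.

**Algorithm 1.**

*Step 0.* Choose $x_0\in C$, $\alpha_{-1}>0$, and parameters $0<\rho<1$, $0<r\le1$, $0<\sigma<r^2$, $0<\gamma<2$. Set $k=0$.

*Step 1.* Put $g_k=F(x_k)-b$. Stop if $g_k=0$.

*Step 2.* Put $d_0=-g_0$ and, for $k\ge1$,
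$$d_k=-g_k+\frac{\langle g_k,g_k-g_{k-1}\rangle d_{k-1}-\langle g_k,d_{k-1}\rangle(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{5}$$
Replace $d_k$ by $-g_k$ if $r\|d_k\|>\|g_k\|$.

*Step 3.* Call $\alpha>0$ *acceptable* if
$$-\langle F(x_k+\alpha d_k)-b,d_k\rangle\ge\sigma\|d_k\|^2.\tag{6}$$
Let $\beta_k=\alpha_{k-1}\rho^{-l_k}$, where $l_k\ge0$ is the least integer for which $\beta_k$ is unacceptable or
$$\|F(x_k+\beta_kd_k)-F(x_k)\|\ge\|g_k\|.\tag{7}$$
Then let $\alpha_k=\beta_k\rho^{m_k}$, where $m_k\ge0$ is the least integer for which $\alpha_k$ is acceptable.

*Step 4.* Put $y_k=x_k+\alpha_kd_k$, $f_k=F(y_k)-b$, and
$$h_k=\frac{\langle f_k,x_k-y_k\rangle}{\|f_k\|},\qquad x_{k+1}=P_C\Big[x_k-\gamma h_k\frac{f_k}{\|f_k\|}\Big].\tag{8}$$
Increase $k$ by one and return to Step 1.

*Remark 2.* Steps 2 and 4 and the test (6) are taken from [1], where $\beta_k$ is confined to a fixed interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$. The only properties of the direction used in our upper bounds are
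$$\langle g_k,d_k\rangle=-\|g_k\|^2,\qquad r\|d_k\|\le\|g_k\|\le\|d_k\|.\tag{9}$$

*Remark 3.* In [1] only $\sigma<r$ is required. The proof there uses $\|g_k\|^2\ge r\|d_k\|^2$, whereas (9) gives the constant $r^2$. We therefore require $\sigma<r^2$.

Put $\eta=r-\sigma/r\in(0,1)$ and define
$$\omega(x,a)=\max_{w\in B(x,a)}\|F(w)-F(x)\|,\qquad a_k=\max\{a\ge0:\omega(x_k,a)\le\eta\|g_k\|\}.$$
The function $\omega(x,\cdot)$ is continuous and nondecreasing. Since $\eta<1$, for $g_k\neq0$ we have
$$0<a_k<\operatorname{dist}(x_k,S_b),\qquad\omega(x_k,a_k)=\eta\|g_k\|.\tag{10}$$
The next lemma shows that a long acceptable step does no harm, however fast $F$ grows.

**Lemma 4.** *Let $g_k\ne0$.*

*(i) Every $\alpha>0$ with $\alpha\|d_k\|\le a_k$ is acceptable.*

*(ii) Let $\alpha$ be acceptable. Put $y=x_k+\alpha d_k$, $s=\alpha\|d_k\|$, $f=F(y)-b$, and $h=\langle f,x_k-y\rangle/\|f\|$. Then*
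$$h\ge\frac\sigma4\min\{s,a_k\},\qquad\langle f,x_k-z\rangle\ge h\|f\|\quad(z\in S_b).\tag{11}$$

*(iii) Step 3 terminates, and $\alpha_k\|d_k\|\ge\rho a_k$.*

*Proof.* (i) By (9) and (10), the left side of (6) is at least
$$\|g_k\|^2-\eta\|g_k\|\|d_k\|\ge(r-\eta)\|g_k\|\|d_k\|\ge\sigma\|d_k\|^2.$$

(ii) From (6) and (9), $f\ne0$ and
$$h\|f\|=\langle f,x_k-y\rangle\ge\sigma s\|g_k\|.\tag{12}$$
Let $a=\min\{s,a_k\}$ and $w=x_k+af/\|f\|$. Then $\|F(w)-b\|\le2\|g_k\|$ and $\|w-y\|\le2s$. By monotonicity,
$$a\|f\|\le\langle f,w-y\rangle\le\langle F(w)-b,w-y\rangle\le4s\|g_k\|.$$
Together with (12), this gives $h\ge\sigma a/4$. The second part of (11) follows from $\langle f,y-z\rangle\ge0$.

(iii) If no $l_k$ existed, there would be acceptable steps with $s$ arbitrarily large and $\|f\|<2\|g_k\|$. For these, (12) gives $h\ge\sigma s/2$, while (11) gives $h\le\operatorname{dist}(x_k,S_b)$. Thus $l_k$ exists, and $m_k$ exists by (i).

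If $m_k\ge1$, then $\alpha_k/\rho$ is unacceptable, so $\alpha_k\|d_k\|>\rho a_k$ by (i). If $m_k=0$, then (7) holds, so $\alpha_k\|d_k\|>a_k$ by (10). ∎

**Lemma 5.** *Let $\mu=\gamma(2-\gamma)\sigma^2\rho^2/16$. For every $z\in C^*$,*
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\gamma(2-\gamma)h_k^2\le\|x_k-z\|^2-\mu a_k^2.\tag{13}$$

*Proof.* Since $P_C$ is nonexpansive,
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\gamma h_k\frac{\langle f_k,x_k-z\rangle}{\|f_k\|}+\gamma^2h_k^2.$$
The first inequality now follows from (11), as in [1]. The second holds because Lemma 4 gives $h_k\ge\sigma\rho a_k/4$. ∎

**Theorem 6.** *Algorithm 1 either stops at a point of $C^*$ or generates a sequence converging to a point of $C^*$.*

*Proof.* Suppose that it does not stop. By (13), $\{x_k\}$ is bounded and $a_k\to0$. Uniform continuity of $F$ on bounded sets and (10) give $g_k\to0$. Hence an accumulation point $x^*$ belongs to $C^*$. By (13), $\|x_k-x^*\|$ is nonincreasing, so it tends to zero. ∎

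## 3. Convergence Rate

By (13), a linear rate follows once $a_k$ is bounded below by a fixed multiple of $\operatorname{dist}(x_k,C^*)$.

**Definition 7.** We call $F$ *$H$-quasisymmetric* if it is nonconstant and (2) holds for all $x,w,z$. We call it *quasisymmetric* if this is so for some $H\ge1$.

The qualitative content of the next lemma is classical [9, 10]. We include a proof to obtain constants independent of the dimension.

**Lemma 8.** *If $F$ is $H$-quasisymmetric, then it is a homeomorphism of $R^n$. For all $x,z$ and $a>0$,*
$$\|z-x\|\le2^{\,1+2H\|F(z)-F(x)\|/\omega(x,a)}\,a,\tag{14}$$
$$\omega(x,2a)\le(1+H)\,\omega(x,a).\tag{15}$$

*Proof.* If some $S_b$ had two points, (2) would make each of its points an interior point. Then $S_b$ would be open and closed, and $F$ would be constant. So $F$ is injective and, by invariance of domain, open.

Write $\omega=\omega(x,a)>0$. Suppose first that the segment $[F(x),F(z)]$ lies in the range of $F$. Divide it into
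$$j=1+\lfloor2H\|F(z)-F(x)\|/\omega\rfloor$$
equal parts, each shorter than $\omega/(2H)$. Let $x=z_0,z_1,\dots,z_j=z$ be the preimages of the division points.

If $\|z_{i+1}-z_i\|\ge\|z_i-x\|+a$, then (2), centered at $z_i$, gives $\|F(w)-F(z_i)\|<\omega/2$ for all $w\in B(x,a)$. This contradicts the definition of $\omega$. Therefore
$$\|z_{i+1}-x\|+a\le2(\|z_i-x\|+a),$$
and (14) follows for this $z$.

If a ray from $F(x)$ left the range, which is open, it would have a first point outside the range. The preimages of the earlier points are bounded by (14). By continuity, an accumulation point of these preimages would be mapped to that first point. Hence $F$ is surjective, and (14) holds for all $z$.

Finally, let $w\in B(x,2a)$ and $\bar w=(x+w)/2$. By (2), $\|F(w)-F(\bar w)\|\le H\|F(x)-F(\bar w)\|$, which gives (15). ∎

**Theorem 9.** *Let $F$ be $H$-quasisymmetric, and let $x^*=F^{-1}(b)$ belong to $C$. Put $t=2^{-1-2H/\eta}$ and $R_k=\|x_k-x^*\|$. Then every iteration of Algorithm 1 satisfies*
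$$R_{k+1}\le qR_k,\qquad q=\sqrt{1-\mu t^2}<1.\tag{16}$$
*If $x_0\ne x^*$ and $0<\varepsilon\le1/2$, a point with $R_k\le\varepsilon R_0$ is obtained after at most*
$$\Gamma\big(\log(1/\varepsilon)+|\log\nu|\big),\qquad\nu=\alpha_{-1}\|g_0\|/R_0,$$
*evaluations of $F$, where $\Gamma$ depends only on $H,\rho,r,\sigma,\gamma$.*

*Proof.* Apply (14) with $x=x_k$ and $a=a_k$. By (10),
$$\|F(z)-F(x_k)\|\le\|g_k\|\quad\Longrightarrow\quad\|z-x_k\|\le a_k/t.\tag{17}$$
Taking $z=x^*$ gives $a_k\ge tR_k$, so (16) follows from (13).

Let $\bar k$ be the first index with $R_{\bar k}\le\varepsilon R_0$. Then $\bar k=O(\log(1/\varepsilon))$, and iteration $k$ uses at most $l_k+m_k+2$ evaluations. For $k<\bar k$ we have $\varepsilon R_0<R_k\le R_0$. Hence (2) and (15), centered at $x^*$, give
$$\|g_k\|\le H\|g_0\|,\qquad\|g_0\|\le H(1+H)^{\lceil\log_2(1/\varepsilon)\rceil}\|g_k\|.\tag{18}$$
Lemma 4(iii) and (9) give
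$$\alpha_k\ge r\rho tR_k/\|g_k\|.\tag{19}$$

If $l_k\ge1$, the steplength $\rho\beta_k$ fails (7). Then (9), (10) and (17) yield $\rho\beta_k\|g_k\|\le R_k/t$. For $k=0$ this shows that $l_0=O(1+|\log\nu|)$. For $k\ge1$, combining it with (19) at $k-1$ gives
$$\rho^{-l_k}=\frac{\beta_k}{\alpha_{k-1}}\le\frac1{r\rho^2t^2}\,\frac{\|g_{k-1}\|}{\|g_k\|}.$$
This inequality also holds when $l_k=0$, since $\|g_k\|\le H\|g_{k-1}\|$ and $H\le1/t$. Multiplying over $1\le k<\bar k$ and using (18), we find
$$\sum_{k<\bar k}l_k=O\big(\log(1/\varepsilon)+|\log\nu|\big).$$
Finally,
$$\sum_{k<\bar k}m_k=\sum_{k<\bar k}l_k+\log_{1/\rho}\frac{\alpha_{-1}}{\alpha_{\bar k-1}},$$
and (18) and (19) give $\alpha_{-1}/\alpha_{\bar k-1}\le\nu H/(r\rho t\varepsilon)$. ∎

*Remark 10.* The rate of [1] is retained under its own hypotheses. Suppose that near the limit of $\{x_k\}$ the mapping $F$ is $L$-Lipschitz and $c_0\operatorname{dist}(x,C^*)\le\|F(x)-b\|$ with $c_0>0$. Then (10) gives $a_k\ge(\eta c_0/L)\operatorname{dist}(x_k,C^*)$ for large $k$, and (13) gives Q-linear decrease of the distance.

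## 4. Necessity of Quasisymmetry

We now discard the direction formula and the line search. We suppose only that some trial point, lying in a fixed cone about the negative residual, yields a separating hyperplane that is not too close to the current point.

**Assumption 11.** There are $r,c\in(0,1]$ with the following property. For every $b$ in the range of $F$ and every $x\notin S_b$, some $y\notin S_b$ satisfies
$$\langle F(x)-b,x-y\rangle\ge r\|F(x)-b\|\,\|x-y\|,\tag{20}$$
$$\langle F(y)-b,x-y\rangle\ge c\operatorname{dist}(x,S_b)\,\|F(y)-b\|.\tag{21}$$

A $\delta$-monotone mapping, $\delta\le1$, satisfies this with $r=\delta$ and $c=\delta/2$. It suffices to take $y$ halfway between $x$ and its nearest point in $S_b$.

We shall need one more consequence of monotonicity. If $b$ is in the range and $b\ne F(z)$, then $\langle z'-z,b-F(z)\rangle\ge0$ for all $z'\in S_b$. Hence, for every $x$,
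$$\operatorname{dist}(x,S_b)\ge\frac{\langle z-x,b-F(z)\rangle}{\|b-F(z)\|}.\tag{22}$$

**Lemma 12.** *Let Assumption 11 hold, and let $u,v$ be unit vectors with $\|u-v\|\le r/2$. Suppose that $b=F(x)+\tau u$ is in the range of $F$, where $\tau>0$, and that*
$$F(w)=F(x)+Mv,\qquad M\ge0,\qquad\|w-x\|\le\frac{cr}4\operatorname{dist}(x,S_b).$$
*Then $M\le5\tau/r$.*

*Proof.* Take $y$ as in Assumption 11 and put $s=\|y-x\|$. By (21), $s\ge c\operatorname{dist}(x,S_b)$, so $\|w-x\|\le rs/4$. By (20), $\langle u,y-x\rangle\ge rs$. Thus $e=(y-w)/s$ satisfies
$$\langle v,e\rangle\ge r-\frac r2-\frac r4=\frac r4,\qquad\|e\|\le\frac54.$$
By (4) and (21),
$$\langle F(w)-b,w-y\rangle\ge\langle F(y)-b,w-y\rangle\ge\big(c\operatorname{dist}(x,S_b)-\|w-x\|\big)\|F(y)-b\|\ge0.$$
Since $F(w)-b=Mv-\tau u$, this says that $M\langle v,e\rangle\le\tau\langle u,e\rangle$. Hence $Mr/4\le5\tau/4$. ∎

**Lemma 13.** *Let $n\ge2$, and suppose that the range of $F$ lies in no affine hyperplane. If Assumption 11 holds, then $F$ is injective.*

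*Proof.* Let $D$ be the interior of the convex hull of the range. Then $\emptyset\ne D\subset F(R^n)\subset\overline D$. Fix $b_0$ in the range and put $S=S_{b_0}\ne R^n$. We claim that at every $x\in\partial S$ the normal cone
$$N(x)=\{u:\langle u,z-x\rangle\le0\ \text{for all }z\in S\}$$
has nonempty interior.

Suppose not. Choose $w_j\notin S$ with $w_j\to x$ and
$$v_j=\frac{F(w_j)-b_0}{\|F(w_j)-b_0\|}\to v.$$
The vector $v$ lies in the closure of the open cone $T=\bigcup_{\lambda>0}\lambda(D-b_0)$. Since $N(x)$ is a cone with empty interior, there is a unit vector $u\in T\setminus N(x)$ with $\|u-v\|<r/2$. Choose $z\in S$ with $\Delta=\langle u,z-x\rangle>0$.

For all small $\tau>0$, the point $b=b_0+\tau u$ lies in $D$, and (22) gives $\operatorname{dist}(x,S_b)\ge\Delta$. Fix $j$ with $\|u-v_j\|\le r/2$ and $\|w_j-x\|\le cr\Delta/4$. Lemma 12 gives
$$0<\|F(w_j)-b_0\|\le5\tau/r$$
for all small $\tau>0$, which is impossible. The claim follows.

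For distinct $x,x'\in S$, the set $N(x)\cap N(x')$ is orthogonal to $x-x'$. The interiors of these cones are therefore disjoint, so $\partial S$ is countable. Since $n\ge2$, the complement of a countable set is connected. That complement is the disjoint union of the open sets $\operatorname{int}S$ and $R^n\setminus S$, so $\operatorname{int}S$ is empty. Thus $S=\partial S$ is countable and convex, and it is a single point. ∎

**Lemma 14.** *Under the hypotheses of Lemma 13, $F$ is $H$-quasisymmetric, where $H$ depends only on $r$ and $c$.*

*Proof.* By Lemma 13 and invariance of domain, the range of $F$ is open. Put
$$\epsilon=r/12,\qquad\theta=cr^2/64,\qquad K=75/r^2.$$
For $z\ne x$, write $R=\|z-x\|$, $e=(z-x)/R$, and $\tau_0=\|F(z)-F(x)\|>0$. We bound $F-F(x)$ on a narrow cone, then on a small ball, and then on $B(x,R)$. The last two steps are chaining arguments of a standard kind.

*Step 1.* Let $w=x+se'$, where $0<s\le\theta R$, $\|e'\|=1$, and $\|e'-e\|\le\epsilon$. We show that
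$$\|F(w)-F(x)\|\le K\|F(z)-F(x)\|.\tag{23}$$
Write $F(w)-F(x)=Mv$ with $M>0$ and $\|v\|=1$. By (4), $\langle v,e'\rangle\ge0$, so $\langle v,e\rangle\ge-\epsilon$. Put $\tilde u=v+3\epsilon e$ and $u=\tilde u/\|\tilde u\|$. Then
$$\langle\tilde u,e\rangle\ge2\epsilon,\qquad\|\tilde u\|\le\frac54,\qquad\|u-v\|\le2\|\tilde u-v\|=\frac r2.$$
Let $b(\lambda)=F(x)+\lambda\tilde u$ and $\lambda_0=\tau_0/\epsilon$. We claim that for some $\lambda\in(0,\lambda_0]$ the point $b(\lambda)$ is in the range and
$$\operatorname{dist}(x,S_{b(\lambda)})\ge rR/16.\tag{24}$$

If $b(\lambda_0)$ is in the range, then
$$\langle e,b(\lambda_0)-F(z)\rangle\ge\tau_0,\qquad\|b(\lambda_0)-F(z)\|\le(15/r+1)\tau_0\le16\tau_0/r,$$
and (22) gives (24). Otherwise there is a least $\lambda^*\in(0,\lambda_0]$ with $b(\lambda^*)$ outside the range. By continuity of $F$, the preimages of $b(\lambda)$ tend to infinity as $\lambda\uparrow\lambda^*$, and (24) again holds for some $\lambda$.

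Now Lemma 12 applies with $\tau=\lambda\|\tilde u\|\le15\tau_0/r$, and it gives (23).

*Step 2.* Put $J=\lceil\pi/\epsilon\rceil$, $\theta_1=\theta^J$, and $K_1=K^J$. Let $0<\|w-x\|\le\theta_1R$. Since $n\ge2$, we can choose unit vectors
$$e_0=e,\ e_1,\ \dots,\ e_J=(w-x)/\|w-x\|$$
on a great circle, with $\|e_{i+1}-e_i\|\le\epsilon$. Put $z_i=x+\theta^iRe_i$ for $i<J$, and $z_J=w$. Applying (23) with $(z_i,z_{i+1})$ in place of $(z,w)$, for $i=0,\dots,J-1$, we obtain
$$\omega(x,\theta_1\|z-x\|)\le K_1\|F(z)-F(x)\|\quad\text{for all }z\ne x.\tag{25}$$

*Step 3.* Suppose that $\|x'-x\|\ge\theta_1R$ and $\|x''-x'\|\le\theta_1^2R$. By (25), with $(x',x)$ in place of $(x,z)$,
$$\|F(x'')-F(x)\|\le(1+K_1)\|F(x')-F(x)\|.\tag{26}$$
If $\theta_1R\le\|w-x\|\le R$, join $z$ to $w$ by a great-circle arc on $\partial B(x,R)$ followed by a radial segment. This path has length less than $5R$ and stays at distance at least $\theta_1R$ from $x$. Repeated use of (26) gives (2) with
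$$H=(1+K_1)^{\lceil5/\theta_1^2\rceil}.$$
For $\|w-x\|<\theta_1R$, the same bound follows from (25). ∎

To state the main theorem, we remove the directions along which $F$ is constant. Let $V$ be the span of all vectors $F(x)-F(0)$. If $e\perp V$, then $\langle F(x)-F(z),x+e-z\rangle\ge0$ for all $z$, so maximal monotonicity gives $F(x+e)=F(x)$. Thus
$$F(x)=F(0)+F_V(P_Vx),$$
where $F_V:V\to V$ is continuous and monotone, and its range lies in no affine hyperplane of $V$.

**Theorem 15.** *Let $F$ be continuous and monotone, with $\dim V\ge2$. The following are equivalent.*

*(a) $F_V$ is quasisymmetric, that is, a quasiconformal homeomorphism of $V$.*

*(b) For each choice of parameters there is $q<1$ such that Algorithm 1, with $C=R^n$, satisfies*
$$\operatorname{dist}(x_{k+1},S_b)\le q\operatorname{dist}(x_k,S_b)\tag{27}$$
*at every iteration, for all $x_0$ and all $b$ in the range of $F$.*

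*(c) There are $r\in(0,1]$ and $q\in(0,1)$ with the following property. For all $b$ in the range and all $x\notin S_b$, one can choose $\gamma\in(0,2]$ and a point $y$, satisfying (20) and $\langle F(y)-b,x-y\rangle>0$, such that*
$$x^+=x-\gamma\frac{\langle F(y)-b,x-y\rangle}{\|F(y)-b\|^2}\,(F(y)-b)$$
*satisfies $\operatorname{dist}(x^+,S_b)\le q\operatorname{dist}(x,S_b)$.*

*(d) Assumption 11 holds.*

*The constants obtained in each implication are independent of the dimension.*

*Proof.* (a)⇒(b). The quantities $\omega(x,a)$ and $\operatorname{dist}(x,S_b)$ are unchanged when $F,x,b$ are replaced by $F_V,P_Vx,b-F(0)$. Hence (14) gives $a_k\ge t\operatorname{dist}(x_k,S_b)$. Apply (13) with $z$ the point of $S_b$ nearest to $x_k$.

(b)⇒(c). Use the first iteration from $x_0=x$. It satisfies (20) with $r=1$.

(c)⇒(d). We have $\|x^+-x\|\ge(1-q)\operatorname{dist}(x,S_b)$, so (21) holds with $c=(1-q)/2$.

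(d)⇒(a). For $x\in V$, replacing $y$ by $P_Vy$ preserves $F(y)$ and the left sides of (20) and (21), and does not increase $\|x-y\|$. So $F_V$ satisfies Assumption 11, and Lemmas 14 and 8 apply to it. ∎

The restriction $\dim V\ge2$ is needed. On the real line every monotone function is $1$-monotone and so satisfies (d), but $e^x$ is not quasisymmetric.

The same argument settles the case of bounded initial steplengths.

**Corollary 16.** *Let $\dim V\ge2$ and $C=R^n$. In Algorithm 1, choose $\beta_k$ by any rule from a fixed interval $[\beta_{\min},\beta_{\max}]\subset(0,\infty)$, as in [1]. Then (27) holds with one $q<1$ for all $x_0$, all $k$, and all $b$ in the range if and only if $F_V$ is quasisymmetric and, for some $c_0>0$,*
$$c_0\operatorname{dist}(x,S_b)\le\|F(x)-b\|\quad\text{for all }x\text{ and all }b\text{ in the range}.\tag{28}$$

*Proof.* If (27) holds, the first iteration gives (c) of Theorem 15, and hence (a). It also gives
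$$(1-q)\operatorname{dist}(x_0,S_b)\le\gamma h_0\le2\alpha_0\|d_0\|\le2\beta_{\max}\|g_0\|,$$
which is (28).

Conversely, Lemma 4(i) gives $\alpha_k\|d_k\|\ge\min\{\rho a_k,\beta_{\min}\|g_k\|\}$. By (11), (14) and (28),
$$h_k\ge\frac\sigma4\min\{\rho t,\beta_{\min}c_0\}\operatorname{dist}(x_k,S_b).$$
The first inequality in (13) holds for any acceptable steplength, and it yields (27). ∎

Near an isolated solution, quasisymmetry is exactly what makes a Q-linear rate stable under small changes of the right-hand side.

**Theorem 17.** *Let $n\ge2$, and let $x^*$ be an isolated solution of $F(x)=b^*$ in $R^n$. The following are equivalent.*

*(a′) For some $H$, condition (2) holds for all $x,w,z$ in a neighborhood of $x^*$.*

*(b′) Statement (b) of Theorem 15 holds for $x_0$ near $x^*$ and $b$ near $b^*$.*

*(c′) Statement (c) of Theorem 15 holds for $x$ near $x^*$ and $b$ near $b^*$.*

*Proof.* Let $U$ be any open ball centered at $x^*$. Since $S_{b^*}$ is convex, it equals $\{x^*\}$, so $\ell=\min_{\partial U}\|F-b^*\|>0$. Put $W=\{b:\|b-b^*\|<\ell\}$. We first show that
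$$\emptyset\ne S_b\subset U\quad\text{for all }b\in W.\tag{29}$$
Brouwer's theorem, applied to $z\mapsto P_{\overline U}[z-F(z)+b]$, gives $z\in\overline U$ and $\lambda\ge0$ with $b=F(z)+\lambda(z-x^*)$, where $\lambda=0$ if $z\in U$. By (4), $\|F(z)-b^*\|\le\|b-b^*\|<\ell$, so $z\in U\cap S_b$. The convex set $S_b$ does not meet $\partial U$, and (29) follows.

(a′)⇒(b′). Choose $U$ so that (2) holds in it. As in Lemma 8, each $S_b$ with $b\in W$ is a single point. Use (13), and (29) for smaller balls. If $x_0$ and $b$ are close enough to $x^*$ and $b^*$, then $F(x_k)\in W$ and $B(x_k,a_k)\subset U$ for all $k$. The subdivision argument of Lemma 8 for $[F(x_k),b]\subset W$ then involves only points of $U$. It gives $a_k\ge t\operatorname{dist}(x_k,S_b)$, and (27) follows.

(b′)⇒(c′) follows from the first iteration, as before.

(c′)⇒(a′). Choose $U$ so small that a point $y$ satisfying (20) and (21) exists for all $b\in W$ and $x\in U\setminus S_b$. By (29), the range of $F$ has interior points. For $b_0\in W$, the proof of Lemma 13 uses Assumption 11 only at points of $S_{b_0}$ and for right-hand sides arbitrarily close to $b_0$. So $S_{b_0}$ is a single point.

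The proof of (23) uses Assumption 11 only at $x$, for a right-hand side within $15\|F(z)-F(x)\|/r$ of $F(x)$. Hence (23) holds for all distinct $x,z$ near $x^*$. Steps 2 and 3 of Lemma 14 apply (23) only to points of $B(x,2\|z-x\|)$. They therefore give (2) in a smaller neighborhood of $x^*$. ∎

## 5. Examples

The following problems show the scope of the results. In all of them $n\ge2$.

*Problem 18.* Let $0<\delta\le1$ and
$$F(x)=\sum_j\lambda_j\|x-z_j\|^{p_j-1}(x-z_j),\qquad\lambda_j>0,\quad\delta\le p_j\le1/\delta.$$
This is the gradient of a weighted sum of powers of distances. The Jacobian of $\|x\|^{p-1}x$ is symmetric, with eigenvalues $\|x\|^{p-1}$ and $p\|x\|^{p-1}$. Integration along segments shows that each term satisfies (3), and the triangle inequality extends (3) to the sum. The sum is also strictly monotone, hence injective with open range.

By Lemma 14, or by [11], $F$ is quasisymmetric with $H$ depending only on $\delta$. Theorem 9 then gives a factor independent of $n$, the weights, the centers, and their number. Two cases lie outside the hypotheses of the rate theorem in [1].

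(i) For $F(x)=\|x\|^2x$ and $b=0$, the error bound fails. With $C=R^n$ and $\alpha_k\le\beta_{\max}$, we have $R_{k+1}\ge R_k-2\beta_{\max}R_k^3/r$, so a nonterminating run is sublinear. Algorithm 1 converges linearly. The form of (6) matters here: the test of [4] has an extra factor $\alpha$ on its right side, which together with (4) and (9) forces $\alpha\le1/\sigma$.

(ii) Take $p_j=1/2$, a dense sequence $\{z_j\}$, and $\sum_j\lambda_j(1+\|z_j\|)<\infty$. Then $\langle F(x)-F(z_j),x-z_j\rangle\ge\lambda_j\|x-z_j\|^{3/2}$, so $F$ is not Lipschitz on any nonempty open set. The rate is nevertheless linear, uniformly in $b$.

*Problem 19.* Let $F(x)=(x_1^3,\dots,x_n^3)$. Its norm is comparable to $\|x\|^3$, as in Problem 18(i). At $(a,0,\dots,0)$ with $a>0$, increments of length $s$ in the first two coordinates change $F$ by at least $3a^2s$ and by $s^3$, respectively. So (2) fails in every neighborhood of $0$. By Theorem 17, no choice of trial points obeying (20) gives a common Q-linear factor for all $x$ and $b$ near $0$.

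*Problem 20.* Identify $R^2$ with $\mathbb C$ and let $F(z)=z+iz\log|z|$, with $F(0)=0$. For $z\ne0$, we have $\operatorname{Re}F_z=1$ and $|F_{\bar z}|=1/2$. Hence $F$ is strongly monotone and quasiconformal, and Corollary 16 gives a uniform factor even with bounded initial steplengths. Comparing $F(z)$ with $F(0)$ shows that $F$ is neither Lipschitz near $0$ nor $\delta$-monotone for any $\delta>0$.

*Problem 21.* This example shows that $1-q$ in (16) must be exponentially small in $H$. Let $F(x)=\|x\|^{p-1}x$ with $0<p\le1$. For $w\neq x$ and $m=\max\{\|x\|,\|w\|\}$,
$$p\,m^{p-1}\|w-x\|\le\|F(w)-F(x)\|\le2m^{p-1}\|w-x\|.$$
The lower bound follows from the Jacobian. For the upper bound, suppose by symmetry that $m=\|x\|$, and use $\|F(w)-m^{p-1}w\|\le m^{p-1}(m-\|w\|)$.

With $s=\|w-x\|$, we have $(\|x\|+s)/3\le m\le\|x\|+s$. Hence $\|F(w)-F(x)\|$ lies between $p\varphi(s)$ and $6\varphi(s)$, where $\varphi(s)=s(\|x\|+s)^{p-1}$ is increasing. Thus (2) holds with $H=6/p$.

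Now take $C=R^n$, $x_0=0$, and $\|b\|=1$. Then $x^*=b$, the test (6) reads $\alpha^p\le1-\sigma$, and $x_1=\gamma\alpha_0b$. Consequently
$$R_1/R_0\ge1-2(1-\sigma)^{H/6}.$$

## 6. Conclusions

Consider a continuous monotone mapping whose range is not contained in a line. After its constant directions are removed, it admits a uniformly Q-linear hyperplane projection method with a uniform angle condition exactly when it is quasiconformal. The line search of Sun and Liu, with an expanding initial steplength, attains such a rate on this whole class.

The converse concerns a one-step factor that is uniform in the right-hand side, globally or locally. It makes no assertion about a single right-hand side or about R-linear rates, and we have not tried to optimize the constant in Lemma 14. Problem 21 concerns only one iteration. Whether Algorithm 1 has an iteration bound that is polynomial in $H$ and independent of $n$ remains open.
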